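# Generic Proximal Identification of the Causal Odds Ratio with Invalid Negative Controls under Confounded Outcome-Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal methods recover a conditional causal odds ratio under confounded outcome-dependent sampling from two negative controls, one with no direct link to the outcome and one with no direct link to the treatment. We show that the odds ratio model can itself replace these two restrictions. We assume that treatment and outcome do not interact in selection, that the proxies are independent given treatment, outcome and confounder, and that the proxy we adjust for does not modify the effect. That proxy may be an ordinary cause of treatment, outcome and selection.

Suppose the confounder has $k$ levels and the other proxy is a full-rank measurement of it with unknown error. A homogeneous odds ratio is then generically identified if and only if the adjusted proxy has at least $k$, $2k-1$ or $4k-3$ levels, according as the error depends on neither, one or both of treatment and outcome. One further level removes the need for homogeneity across the confounder. If both proxies have at least $2k$ levels and the latent classes have distinct treatment and outcome odds, it generically suffices that one negative control be valid, without knowing which.

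For a confounder with arbitrary support, we identify the distribution of the latent odds ratios under positivity, completeness, relevance and an index condition that requires proxy-by-confounder interactions. For a categorical confounder, we give a doubly robust estimating function and, under rank and rate conditions, a root-$n$ estimator.

**Keywords:** differential misclassification; exclusion restriction; generic identification; proximal causal inference; selection bias.

## 1. Introduction

Negative controls were introduced to epidemiology as a way to detect unmeasured confounding (Lipsitch et al., 2010). Miao et al. (2018) showed that a pair of them can also remove it, and Shi et al. (2020) and Cui et al. (2024) developed the corresponding semiparametric theory. The pair must satisfy exclusion restrictions. The treatment proxy can have no direct link to the outcome, and the outcome proxy can have none to the treatment. An investigator has to defend both claims from subject knowledge.

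Several lines of work ask for less. One proxy suffices if its error mechanism is known (Kuroki & Pearl, 2014; Vollmer et al., 2026), if it is a proxy for the untreated potential outcome (Park et al., 2024), or if the outcome is a deterministic function of treatment and confounder (Xu & Gretton, 2023). Yu et al. (2025) allow some of many treatment proxies to be invalid, but require at least one valid treatment proxy together with a valid outcome proxy. Latent-variable decompositions need three conditionally independent views of the confounder (Hu & Schennach, 2008; Allman et al., 2009; Deaner, 2023).

Case-control and test-negative studies add selection to the problem. When selection depends on both the outcome and an unmeasured confounder, the usual recoverability results fail (Didelez et al., 2010; Bareinboim & Pearl, 2012), and Gabriel et al. (2022) give bounds. Li et al. (2022a) obtained point identification of a homogeneous odds ratio from two negative controls. Li et al. (2022b) made the estimator doubly robust to misspecification of two bridge functions. That robustness does not extend to the choice of controls. In the example of Section 3, one invalid control turns an odds ratio of $1/2$ into $13/12$.

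In this paper, we show that the two exclusion restrictions are generically unnecessary. Within a latent class, the odds ratio model says that a product of two cell probabilities is proportional to a product of two others. Undoing the measurement error is a linear operation, and a wrong choice of that operation typically destroys these quadratic relations. Greenland (1980) observed that misclassifying a covariate can create spurious heterogeneity of the odds ratio. We use that heterogeneity to identify the misclassification.

For a categorical confounder, Theorem 1 gives the exact number of proxy levels needed for generic identification. Theorem 2 gives generic identification when one of the two controls is valid and it is not known which. Theorem 3 treats an arbitrary confounder under an index condition, and Theorem 4 concerns estimation in the categorical case. Throughout, we keep the conditional independence of the two proxies and the absence of effect modification by the adjusted proxy.

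Borrowing information across strata that share error rates goes back to Hui & Walter (1980), who used two conditionally independent tests. Our notion of generic identification follows Allman et al. (2009). All proofs are in Section S1 of the Supplementary Material.

## 2. Identification and estimation under an odds ratio model

### 2.1 Notation and setup

Let $A$ be a binary treatment, $Y$ a binary outcome, $U$ an unmeasured confounder, $X$ measured covariates, and $Z$ and $W$ two proxies of $U$. We observe independent copies of $O=(A,Y,Z,W,X)$ drawn conditionally on selection, $S=1$.

**Model 1** (Homogeneous odds ratio). For an unknown function $\eta$,
$$\operatorname{logit}P(Y=1\mid A,U,W,X)=\beta_0A+\eta(U,W,X).$$

Suppose $W$ precedes treatment, and consistency, positivity and ignorability given $(U,W,X)$ hold. Then $\beta_0$ is the conditional causal log odds ratio. We write **Model 1′** for the larger model with $\beta_0(U)$ in place of $\beta_0$.

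**Assumption 1** (No interaction in selection). The ratio
$$P(S=1\mid Y=1,A,U,W,X)\,/\,P(S=1\mid Y=0,A,U,W,X)$$
is positive and does not depend on $A$.

**Assumption 2** (Conditionally independent proxies). $Z\perp\!\!\!\perp W\mid A,Y,U,X,S=1$.

Here $W$ may cause $A$, $Y$ and $S$, and may interact with $U$ in doing so. The proxy $Z$ may be affected by both $A$ and $Y$, as a retrospective report of frailty might be.

From now on all probabilities are conditional on $S=1$ and on a fixed value of $X$. We call $c=(a,y)$ a cell and put $\varepsilon_c=(-1)^{a+y}$. Model 1 and Assumption 1 imply that the joint density of $(U,W,A,Y)$ has the form
$$D_{ay}(u,w)=e^{\beta_0ay}\,m_u(w)\,\alpha_u(w)^a\,\gamma_u(w)^y. \tag{1}$$
The function $\alpha$ is the odds of treatment among controls, $\gamma$ is the odds of the outcome among the untreated, and $m$ describes the joint law of $(U,W)$ among untreated controls. Our results use Model 1 and Assumption 1 only through (1).

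Until Section 2.5, $U$ has a known number $k\ge2$ of levels, $Z$ is categorical and $W$ has $N$ levels. Let $F_c$ be the matrix with entries $P(Z=z\mid U=u,\text{cell }c)$. By Assumption 2, the observed table of $(Z,W)$ in cell $c$ is
$$P_c=F_cD_c. \tag{2}$$
We take all entries of $F_c$ and $D_c$ to be positive, and each $F_c$ to have rank $k$.

For $g=1,2,4$, let $\mathcal M_g$ be the model (1)–(2) with $g$ freely varying error matrices:

- in $\mathcal M_1$, all four matrices $F_{ay}$ are equal;
- in $\mathcal M_2$, $F_{ay}$ depends only on $a$, so that $Z$ is a valid treatment proxy;
- in $\mathcal M_4$, the four matrices are unrelated.

Since (1) is symmetric in $A$ and $Y$, results for $\mathcal M_2$ also cover errors that depend only on $y$, such as recall bias.

A quantity is *identified* at a law if it takes the same value at every law of the model with the same observed distribution. "Almost every" refers to Lebesgue measure on the positive arrays named, before normalization to total mass one.

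### 2.2 Proximal identification in Li et al. (2022b)

In the selected sample, the assumptions of Li et al. (2022b) give the submodel of $\mathcal M_2$ in which $\alpha_u(w)$ does not depend on $w$. This restriction says that $W$ is a valid outcome proxy. They solve
$$E\{h(A,W)\mid A,Z,Y=0\}=P(Y=1\mid A,Z)/P(Y=0\mid A,Z)$$
for a bridge function $h$ and obtain
$$e^{\beta_0}=E\{(1-Y)h(1,W)\}\,/\,E\{(1-Y)h(0,W)\}. \tag{3}$$
The restriction on $Z$ links the observed equation to its latent counterpart. The restriction on $W$ allows $h(a,W)$ to be averaged over both treatment arms. Formula (3) generally fails if either is dropped.

### 2.3 New identification results

Put $N_g=g(k-1)+1$.

**Theorem 1** (Exact threshold). *Let $g\in\{1,2,4\}$, and fix any $\beta_0$ and any error matrices allowed by $\mathcal M_g$. For almost every $(m,\alpha,\gamma)$ the following hold.*

*(a) If $N\ge N_g$, then $\beta_0$ is identified in $\mathcal M_g$. So is the joint law of $(U,A,Y,Z,W)$, up to relabelling of $U$.*

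*(b) If $N<N_g$, then every value in an open interval around $\beta_0$ is compatible with the observed law in $\mathcal M_g$.*

*(c) Suppose both the true law and its competitors follow Model 1′, and fix any $\beta_0(1),\dots,\beta_0(k)$. If $N\ge N_g+1$, then the joint law and these $k$ log odds ratios are identified, up to relabelling of $U$.*

**Table 1.** Number of levels of $W$ needed for generic identification of $\beta_0$.

| Error in $Z$ depends on | General $k$ | Binary $U$ |
|---|---|---|
| neither $A$ nor $Y$ | $k$ | 2 |
| one of $A$ and $Y$ | $2k-1$ | 3 |
| both $A$ and $Y$ | $4k-3$ | 5 |

With a nondifferential measurement $Z$, the threshold is the same $k$ that the double negative control method requires, although $W$ need not be a negative control. In the last row neither proxy is a negative control. One fully differential binary measurement of a binary confounder, together with a five-level covariate, generically identifies the odds ratio without validation data.

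Some genericity condition is unavoidable. If $W$ is independent of everything else, its levels repeat a single table and the problem reduces to $N=1$.

### 2.4 Double robustness to the choice of negative controls

The null set in Theorem 1 might contain submodels of practical interest, such as those without interactions or those in which both controls happen to be valid. The next result avoids this difficulty by requiring genericity only of the associations between $U$ and the proxies.

To treat the proxies symmetrically, write
$$p(u,a,y,z,w)\propto e^{\beta_0ay}\,\{m_u(w)\alpha_u(w)^a\gamma_u(w)^y\}\,\{\tilde m_u(z)\tilde\alpha_u(z)^a\tilde\gamma_u(z)^y\}. \tag{4}$$
The proxy $Z$ is valid if we can take $\tilde\gamma\equiv1$, which gives $\mathcal M_2$. The proxy $W$ is valid if we can take $\alpha\equiv1$, which gives the mirror image of $\mathcal M_2$ under $(A,Z)\leftrightarrow(Y,W)$. Let $\mathcal M_\cup$ be the union of these two models. In both, $\beta_0$ is the log odds ratio given $(U,Z,W)$, and an invalid control is simply a measured confounder.

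**Theorem 2** (One valid control).

*(a) Let $N\ge2k$. Fix any $\beta_0$, $F_0$, $F_1$, $\alpha$ and $\gamma$ such that $\gamma_1(w),\dots,\gamma_k(w)$ are distinct for each $w$. For almost every $m$, $\beta_0$ is identified in $\mathcal M_2$.*

*(b) Let $Z$ and $W$ each have at least $2k$ levels. Fix any $\beta_0,\alpha,\gamma,\tilde\alpha,\tilde\gamma$ in (4) with $\tilde\gamma\equiv1$ or $\alpha\equiv1$. Suppose that, for each $(z,w)$, the $k$ treatment odds $\alpha_u(w)\tilde\alpha_u(z)$ are distinct and the $k$ outcome odds $\gamma_u(w)\tilde\gamma_u(z)$ are distinct. For almost every $(m,\tilde m)$, $\beta_0$ is identified in $\mathcal M_\cup$.*

The direct effects of the invalid control may have any size, including zero. Part (b) therefore applies to laws in the model of Li et al. (2022b), and it continues to apply when either of their two exclusion restrictions fails.

### 2.5 A confounder with arbitrary support

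Now let $U$, $Z$ and $W$ take values in standard Borel spaces. The support and dimension of $U$ are unknown.

**Assumption 3** (Positivity, completeness and relevance).

(a) The law of $(U,W,A,Y)$ is equivalent to the product of the laws of $U$ and $W$ and counting measure on the four cells.

(b) In each cell, if $f$ is bounded and $E\{f(U)\mid Z\}=0$ almost surely, then $f(U)=0$ almost surely.

(c) Outside a null set, distinct values of $U$ give distinct conditional laws of $W$ in cell $(0,0)$.

**Assumption 4** (Index condition). There are functions $V_c=V_c(W)\in\mathbb R^d$ such that:

(a) $Z\perp\!\!\!\perp W\mid V_c$ in cell $c$;

(b) $V_{11}+V_{00}=V_{10}+V_{01}$;

(c) the law of $(V_{00},V_{10},V_{01})$ is equivalent to Lebesgue measure on a connected open set $\Omega\subset\mathbb R^{3d}$.

Assumption 4 concerns only the observed law.

**Theorem 3** (Arbitrary confounder). *Suppose the observed law satisfies Assumption 4. Among all latent laws satisfying Model 1′ and Assumptions 1–3, the joint law of $(U,A,Y,Z,W)$ is identified up to a one-to-one transformation of $U$. In particular, the joint law of $\{\beta_0(U),A,Y,Z,W\}$ in the selected sample is identified.*

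The theorem uses neither exclusion restriction, no bridge function and no homogeneity in $U$. The price is Assumption 4. The proof shows that it forces the law of $U$ given $(A,Y,W)$ to be an exponential family with natural parameter $V_c$. The sufficient statistic, base measures and law of $Z$ are left unknown. Related uses of freely varying natural parameters appear in nonlinear independent component analysis (Khemakhem et al., 2020).

**Example 1.** Let $U$ be scalar and let $W=(W_1,W_2,W_3)$ have a positive density on a box. Suppose that $m_u(w)$, $\alpha_u(w)$ and $\gamma_u(w)$ equal $e^{uw_1}$, $e^{uw_2}$ and $e^{uw_3}$ respectively, each multiplied by an arbitrary positive function of $u$ and one of $w$, subject to integrability. Let $Z=\phi_{AY}(U)+\epsilon$, with independent normal error $\epsilon$ and four unknown one-to-one functions $\phi_{ay}$. Assumptions 2–4 hold with $V_{ay}=W_1+aW_2+yW_3$.

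**Example 2.** Completeness alone is not enough for a continuous confounder. Let $U\mid A,Y,W\sim N(W+A+Y,\sigma^2)$ and $Z=U+N(0,1-\sigma^2)$, and let the log odds ratio of $(A,Y)$ given $W$ be a constant $b$. Then (1) holds with $\beta_0=b-1/\sigma^2$, whereas the observed law does not depend on $\sigma^2\in(0,1)$. This is the normal exception familiar from errors-in-variables regression (Reiersøl, 1950).

### 2.6 Estimation and large sample inference

Let $U$ and $Z$ both have $k$ levels, and let $W$ be arbitrary. Put $r_c=F_c^{-1}$ and $R_u=r_{AY}(u,Z)$, so that $E(R_u\mid U,A,Y,W)=I(U=u)$. Let $\vartheta$ collect $\beta$ and the free entries of the $r_c$, whose columns sum to one. For working functions $\alpha^*$ and $\gamma^*$, define $\psi=(\psi_1,\dots,\psi_k)^{\mathrm T}$ by
$$\psi_u(O;\vartheta,\alpha^*,\gamma^*)=R_u\{A-(1-A)\alpha^*_u(W)\}\{Ye^{-\beta A}-(1-Y)\gamma^*_u(W)\}.$$
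Apart from the factor $R_u$, this is a doubly robust odds ratio estimating function of the kind studied by Tchetgen Tchetgen et al. (2010). Here it is used to estimate the error matrices as well as the effect.

Let $\pi_c(w)$ be the vector with entries $P(Z=z,\text{cell }c\mid W=w)$. Put $d_c=r_c\pi_c$ and
$$Q_u(\vartheta,\pi)=e^{-\beta}d_{11,u}\,d_{00,u}-d_{10,u}\,d_{01,u}.$$
Fix a bounded $\dim(\vartheta)\times k$ matrix function $C(W)$, a compact parameter set $\Theta$ and a constant $\delta>0$. We use cross-fitting (Chernozhukov et al., 2018). Split the sample into halves, and let $\mathbb P_n$ denote the average over the second half.

1. Estimate $\pi$ on the first half by any method, giving $\hat\pi$ with entries in $[0,1]$.
2. Let $\tilde\vartheta$ minimize $\mathbb P_n|Q(\vartheta,\hat\pi)|^2$ over $\Theta$.
3. With $d_c$ evaluated at $(\tilde\vartheta,\hat\pi)$, set $\hat\alpha_u=d_{10,u}/\max(d_{00,u},\delta)$ and $\hat\gamma_u=d_{01,u}/\max(d_{00,u},\delta)$.
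4. Compute $\tilde\vartheta-(\mathbb P_nC\,\partial\psi/\partial\vartheta^{\mathrm T})^{-1}\mathbb P_nC\psi$, with $\psi$ evaluated at $(\tilde\vartheta,\hat\alpha,\hat\gamma)$.

Exchange the halves and average the two results to obtain $\hat\vartheta$. Write $J(W)=E(\partial\psi/\partial\vartheta^{\mathrm T}\mid W)$, evaluated at the true values, and $\Gamma=E\{C(W)J(W)\}$.

**Theorem 4** (Doubly robust estimation). *Suppose that Model 1 and Assumptions 1 and 2 hold, with each $F_c$ invertible. Let $\omega_u(W)=P(U=u,A=0,Y=0\mid W)$.*

*(a) For any $\alpha^*$ and $\gamma^*$,*
$$E\{\psi_u(O;\vartheta_0,\alpha^*,\gamma^*)\mid W\}=\omega_u(W)\{\alpha_u(W)-\alpha_u^*(W)\}\{\gamma_u(W)-\gamma_u^*(W)\}.$$

*(b) Suppose also that:*

- *(i) $\vartheta_0$ is interior to $\Theta$ and is the only zero of $E|Q(\vartheta,\pi)|^2$ in $\Theta$;*
- *(ii) $\omega_u(W)\ge\delta$ almost surely for every $u$;*
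- *(iii) $\Gamma$ is nonsingular;*
- *(iv) $\|\hat\pi-\pi\|_{L^2}=o_p(n^{-1/4})$.*

*Then $n^{1/2}(\hat\vartheta-\vartheta_0)$ converges in law to a centred normal distribution with variance $\Gamma^{-1}E(C\psi\psi^{\mathrm T}C^{\mathrm T})\Gamma^{-\mathrm T}$.*

No integral equation has to be solved. In the setting of Theorem 1(a), conditions (i) and (iii) hold at almost every law, provided that $\Theta$ consists of invertible matrices and contains one labelling of the truth in its interior and no other, and that $C=J^{\mathrm T}$; see Section S1.5.

## 3. Numerical illustration

The following calculation is exact and involves no simulation. Let $U$ and $W$ take values 1 and 2, and let $Z$ be a nondifferential binary measurement with $P(Z=1\mid U=1)=1/4$ and $P(Z=1\mid U=2)=3/4$.

In (1), take $e^{\beta_0}=1/2$, with $m_u(w)\propto2$ if $u=w$ and $m_u(w)\propto1$ otherwise. Let $\gamma_u(w)=uw$, $\alpha_u(1)=4u$ and $\alpha_u(2)=u$. Thus $W$ is an ordinary confounder, with no interactions in either odds.

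**Table 2.** Observed probabilities multiplied by 248. Each entry lists $Z=0$ and then $Z=1$.

| $(A,Y)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $W=1$ | 7, 5 | 32, 32 | 8, 8 | 20, 28 |
| $W=2$ | 5, 7 | 7, 13 | 14, 26 | 11, 25 |

Treating $W$ as a valid outcome proxy gives $h(0,\cdot)=(-2/3,16/3)$ and $h(1,\cdot)=(1/6,11/3)$. Formula (3) then returns $13/12$, on the wrong side of one.

Instead, weight each subject by $Z-\zeta$ and compute the weighted odds ratio at each level of $W$. If $\zeta$ equals the rate $P(Z=1\mid U=u)$ of one latent class, the weighting removes that class. Both odds ratios must then equal $e^{\beta_0}$.

Equating the two weighted odds ratios gives a quartic in $\zeta$. Its roots are $1/4$, $3/4$, $5/4$ and $7/12$, with common odds ratios $1/2$, $1/2$, $5/9$ and $0$. The one repeated value is the true odds ratio, and the two roots that produce it are the true classification rates.

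The odds ratios in the four observed $(Z,W)$ strata all lie between 0.51 and 0.57. Identification here rests on small differences, so precise estimation would need a large sample.

## 4. Extensions

The results were stated within a level of $X$. If neither the error law of $Z$ nor the odds ratio varies with $X$, then $X$ can be absorbed into $W$. Covariates such as age group or study centre can then supply the levels required in Table 1.

Three limitations remain. First, the method exchanges exclusion restrictions for the assumption that $W$ does not modify the latent odds ratio, and it keeps Assumptions 1 and 2. Second, Theorem 4 does not cover every law at which Theorem 2 gives identification. In particular, $\Gamma$ is singular in $\mathcal M_2$ when $W$ happens to be valid, and we have not derived inference that is uniform over $\mathcal M_\cup$. Third, Theorem 3 is an identification result only, and we have not studied rates of estimation for a continuous confounder.

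# Supplementary Material

## S1. Proofs of theorems

### S1.1 Preliminaries

Products of vectors are coordinatewise, and $e_u$ is the $u$th coordinate vector. A prime marks a competing law with the same observed distribution.

**Lemma S1.** *Let $\{B_\lambda:\lambda\in\Lambda\}$ be a semialgebraic family of subsets of $\mathbb R^n$, each of codimension at least $r$.*

*(a) If $r>\dim\Lambda$, then $\bigcup_\lambda B_\lambda$ is Lebesgue null.*

*(b) If $r\ge\dim\Lambda$, then almost every point lies in only finitely many $B_\lambda$.*

*Proof.* We use the following standard facts about semialgebraic sets (Bochnak et al., 1998, Chs. 2 and 9). Projections are semialgebraic and do not increase dimension. If all fibres over a base have dimension $j$, the total dimension is that of the base plus $j$. A set of dimension zero is finite.

The set $\{(\lambda,x):x\in B_\lambda\}$ has dimension at most $\dim\Lambda+n-r$. Projecting it to $\mathbb R^n$ gives (a). In case (b), the points with a fibre of positive dimension form a set of dimension at most $n-1$. ∎

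*Reduction to a polynomial equation.* If $N\ge k$, every $D_c$ has rank $k$ for almost every $m$. Then $P_c$ has rank $k$, so $F_c$ and $F_c'$ have the same column space. Hence
$$F_c=F_c'T_c,\qquad D_c'=T_cD_c$$
for a unique invertible matrix $T_c$ whose columns sum to one. Cells that share an error matrix in the model also share $T_c$.

Fix a row index, let $t_c$ be that row of $T_c$, and put $\kappa=e^{\beta_0'-\beta_0}$. Equation (1) for the competitor says that the polynomial
$$q(m,\alpha,\gamma)=\langle t_{11},m\alpha\gamma\rangle\langle t_{00},m\rangle-\kappa\,\langle t_{10},m\alpha\rangle\langle t_{01},m\gamma\rangle \tag{S1}$$
vanishes at each of the $N$ points $x(w)=\{m(w),\alpha(w),\gamma(w)\}\in(0,\infty)^{3k}$.

Scaling each $t_c$ to unit length multiplies $q$ by a positive constant and may change $\kappa$. It leaves $\kappa$ unchanged when $g=1,2$. Let $\Lambda_g$ be the set of normalized pairs $(t,\kappa)$. It consists of $g$ unit vectors and a positive number, so $\dim\Lambda_g=N_g$. A member of $\Lambda_g$ is a *solution* if its $q$ vanishes at all $N$ points. A row is *pure* if its $q$ is the zero polynomial.

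**Lemma S2.** *In a pure row, all four $t_c$ are multiples of the same $e_u$. If every row is pure, the competitor is a relabelling of the true law.*

*Proof.* Use the variables $(m,\bar m,\gamma)$ with $\bar m=m\alpha$. The polynomial $q$ is trilinear in them, and the coefficient of $\gamma_u$ is
$$B_u(m,\bar m)=t_{11,u}\,\bar m_u\langle t_{00},m\rangle-\kappa\,t_{01,u}\,m_u\langle t_{10},\bar m\rangle. \tag{S2}$$
Choose $u$ with $t_{11,u}\ne0$. Then $B_u\equiv0$ forces $t_{00}\propto e_u$ and $t_{10}\propto e_u$. For $v\ne u$, the two terms of $B_v$ now involve different monomials, so $t_{11,v}=t_{01,v}=0$.

If every row is pure, invertibility and unit column sums make all the $T_c$ the same permutation matrix. ∎

### S1.2 Proof of Theorem 1

**Part (a) for $g=1,2$.** Write $s=t_{11}=t_{10}$ and $t=t_{00}=t_{01}$, with $s=t$ if $g=1$. Call a member of $\Lambda_g$ *regular* if $\kappa\ne1$ and no coordinate of $s$ or $t$ is zero.

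The members that are not regular form a set of dimension at most $N_g-1$. A nonzero $q$ vanishes at all $N$ points only on a set of codimension at least $N\ge N_g$. By Lemma S1(a), for almost every $x$ each solution is either pure or regular.

All rows of a competitor share $\kappa$, and a pure row has $\kappa=1$. So either every row is pure, or every row is regular. It remains to exclude the second case.

A regular $q$ is irreducible. Indeed, a reducible trilinear form has a factor that is linear in one of its three groups of variables.

- A factor in $m$ or $\bar m$ would give each bilinear form $B_u$ rank at most one. But $B_u$ has rank two, because neither $s$ nor $t$ is a multiple of $e_u$.
- A factor in $\gamma$ would make the nonzero forms $B_1$ and $B_2$ proportional. But the coefficient of $m_1\bar m_1$ is $(1-\kappa)s_1t_1\ne0$ in $B_1$ and zero in $B_2$.

The coefficient of $m_v\bar m_u\gamma_u$ in $q$ is $s_ut_v$ for $v\neq u$, and $(1-\kappa)s_ut_u$ for $v=u$. Thus $q$ and $\kappa$ determine $st^{\mathrm T}$. Two rows of a competitor are linearly independent, so their polynomials are not proportional.

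Two irreducible polynomials that are not proportional have a common zero set of codimension at least two. Vanishing of both at all $N$ points therefore has codimension at least $2N$. Pairs of members of $\Lambda_g$ with a common $\kappa$ form a set of dimension $2N_g-1<2N$. By Lemma S1(a), the second case occurs only on a null set. Lemma S2 finishes the proof.

**Part (a) for $g=4$.** Let $\mathcal B$ be the semialgebraic set of $x$ for which there are $\kappa>0$ and invertible $T_c$ with unit column sums, such that every row satisfies (S1) at all $N$ points and some row is not pure. We show that $\mathcal B$ is null.

Almost every $x$ has the following two properties.

1. There are finitely many solutions in $\Lambda_4$. This follows from Lemma S1(b), since there are finitely many pure members.
2. Every solution in which each $t_c$ has a single nonzero coordinate is pure. This follows from Lemma S1(a), since such members form a set of dimension $1<N$.

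Fix such an $x$. For $\rho=(\rho_m,\rho_\alpha,\rho_\gamma)\in(0,\infty)^{3k}$, let $\rho x$ be obtained by multiplying every $x(w)$ by $\rho$. Put $\rho_{ay}=\rho_m\rho_\alpha^a\rho_\gamma^y$. Suppose $\rho x\in\mathcal B$, with witnesses $T_c$ and $\kappa$, and write
$$T_c\operatorname{diag}(\rho_c)=\operatorname{diag}(L_c)\,\tilde T_c,$$
where $\tilde T_c$ has rows of unit length and $L_c$ is a positive vector. Row $j$ of the $\tilde T_c$, together with
$$\kappa_j=\kappa\,L_{10,j}L_{01,j}/(L_{11,j}L_{00,j}),$$
is a solution at $x$. By property 1, $(\tilde T,\kappa_1,\dots,\kappa_k)$ ranges over a finite set that does not depend on $\rho$.

The column sums of $T_c$ give $L_{c,j}=\langle\sigma_{c,j},\rho_c\rangle$, where $\sigma_{c,j}$ is column $j$ of $\tilde T_c^{-1}$. Since $\kappa$ is common to all rows, for $i\ne j$ we have
$$\kappa_i\,L_{11,i}L_{00,i}L_{10,j}L_{01,j}=\kappa_j\,L_{11,j}L_{00,j}L_{10,i}L_{01,i}. \tag{S3}$$

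Suppose that $\{\rho:\rho x\in\mathcal B\}$ has positive measure. Then, for one of the finitely many choices, (S3) is a polynomial identity in $\rho$ for all $i\neq j$.

If $\sigma_{c,i}$ has at least two nonzero coordinates, then $L_{c,i}$ is irreducible, because it is linear in $\rho_m$ with coprime coefficients. It also determines $c$, and determines $\sigma_{c,i}$ up to scale. By unique factorization in (S3), it must be proportional to $L_{c,j}$. This contradicts the invertibility of $\tilde T_c$.

Hence every $\sigma_{c,i}$ has one nonzero coordinate, and so does every row of $\tilde T_c$. By property 2, all rows are pure, contrary to the definition of $\mathcal B$.

Thus $\{\rho:\rho x\in\mathcal B\}$ is null for almost every $x$. By Fubini's theorem, $\{x:\rho x\in\mathcal B\}$ is null for some $\rho$. Therefore $\mathcal B$ is null, and Lemma S2 applies.

**Part (b).** Take $T_c=I+E_c$, where $E_c$ has zero column sums and is shared by cells as in $\mathcal M_g$. There are $gk(k-1)$ free entries. For small $E$, the matrices $F_cT_c^{-1}$ and $T_cD_c$ define a positive law with the same observed distribution. Its latent log odds ratios are
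$$\Phi_{u,w}(E)=\sum_c\varepsilon_c\log(T_cD_c)(u,w).$$
If the derivative of $\Phi$ at zero is onto $\mathbb R^{kN}$, every constant array near $\Phi(0)\equiv\beta_0$ is attained, which proves (b).

The derivative is rational in $x$, so it suffices to show that it is onto at one point. Deleting levels of $W$ preserves surjectivity. We may therefore take $N=g(k-1)$, when the derivative is square, and prove injectivity.

A vector $E$ in the kernel satisfies, for all $u$ and $w$,
$$\delta_u+\sum_c\sum_{v\ne u}\varepsilon_cE_c(u,v)f^u_{c,v}\{x(w)\}=0, \tag{S4}$$
where
$$\delta_u=\sum_c\varepsilon_cE_c(u,u),\qquad f^u_{ay,v}=\frac{m_v}{m_u}\Big(\frac{\alpha_v}{\alpha_u}\Big)^a\Big(\frac{\gamma_v}{\gamma_u}\Big)^y.$$
We use the fact that $N$ linearly independent rational functions have a nonsingular evaluation matrix at almost every $N$-tuple of points.

For $g=1,2$ we have $\delta_u=0$. Up to sign, the off-diagonal entries in row $u$ multiply the functions
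$$\frac{m_v}{m_u}\Big(1-\frac{\alpha_v}{\alpha_u}\Big)\Big(1-\frac{\gamma_v}{\gamma_u}\Big)\quad(g=1),\qquad \frac{m_v}{m_u}\Big(\frac{\alpha_v}{\alpha_u}\Big)^a\Big(1-\frac{\gamma_v}{\gamma_u}\Big)\quad(g=2).$$
In each case these are $N$ linearly independent functions. So at almost every $x$ all off-diagonal entries vanish, and the column sums give $E=0$.

For $g=4$, restrict each $x(w)$ to the set on which
$$m_1=\alpha_1=\gamma_1=1,\qquad m_u=1-1/\alpha_u\quad(u\ge2),$$
with $\alpha_u>1$ and $\gamma_u>0$ free for $u\geq 2$. On this set, for each $u$, the $N$ functions $f^u_{c,v}$ are linearly independent.

- For $u=1$, the function $f^1_{ay,v}$ is the only one containing the monomial $\alpha_v^{2a-1}\gamma_v^y$.
- For $u\ge2$, multiply by $m_u$ and separate the cells by the monomials $\alpha_u^{-a}\gamma_u^{-y}$. Within a cell, what remains is the constant 1, for $v=1$, and nonconstant functions of separate variables, for the other $v$.

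Choose the $N$ points so that all $k$ evaluation matrices are nonsingular. For $u\ge2$ we have the identity $f^u_{00,1}-f^u_{10,1}=1$. So (S4) forces
$$\varepsilon_{00}E_{00}(u,1)=-\delta_u,\qquad \varepsilon_{10}E_{10}(u,1)=\delta_u,$$
and every other off-diagonal entry of row $u$ is zero.

It follows that $\sum_c\varepsilon_cE_c(u,1)=0$ for $u\ge2$, and the zero column sums give $\delta_1=0$. By (S4), the off-diagonal entries of row 1 vanish. Columns $2,\dots,k$ now have no nonzero off-diagonal entries, so their diagonal entries vanish too. Thus $\delta_u=0$ for all $u$, and $E=0$.

**Part (c).** Under Model 1′, row $j$ satisfies (S1) with $t_{11,u}$ replaced by $t_{11,u}e^{\beta_0(u)}$ and with $\kappa=e^{\beta_0'(j)}$. The proof of Lemma S2 is unchanged. The normalized rows form a set of dimension $N_g<N$. By Lemma S1(a), for almost every $x$ all rows are pure. ∎

### S1.3 Proof of Theorem 2

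**Part (a).** Suppose that a competitor has $\kappa\ne1$. With $\alpha=\alpha(w)$ and $\gamma=\gamma(w)$ held fixed, each of its rows gives a quadratic form
$$q_w(m)=\langle s,m\alpha\gamma\rangle\langle t,m\rangle-\kappa\langle s,m\alpha\rangle\langle t,m\gamma\rangle$$
that vanishes at $m(w)$.

Suppose $q_w\equiv0$. By unique factorization, $\langle s,m\alpha\gamma\rangle$ is proportional to $\langle t,m\gamma\rangle$ or to $\langle s,m\alpha\rangle$. In the first case $s\alpha=\lambda t$ for some $\lambda\ne0$, and
$$q_w=\lambda(1-\kappa)\langle t,m\gamma\rangle\langle t,m\rangle\not\equiv0.$$
So the second case holds, and then also $\langle t,m\rangle\propto\langle t,m\gamma\rangle$. Since the $\gamma_u(w)$ are distinct, $s$ and $t$ each have a single nonzero coordinate.

For every other $(s,t)$, all $N$ forms $q_w$ are nonzero. The normalized triples $(s,t,\kappa)$ form a set of dimension $2k-1<N$, so Lemma S1(a) excludes these rows for almost every $m$.

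Row $j$ therefore has $s\propto e_{u_j}$ and $t\propto e_{v_j}$, and $q_w\{m(w)\}=0$ reads $\gamma_{u_j}(w)=\kappa\gamma_{v_j}(w)$. By invertibility, $j\mapsto u_j$ and $j\mapsto v_j$ are permutations. Multiplying over $j$ gives $\kappa^k=1$, a contradiction.

**Part (b).** By symmetry, suppose that $Z$ is valid under the true law. For almost every $\tilde m$, the matrices $F_a(z,u)\propto\tilde m_u(z)\tilde\alpha_u(z)^a$ have rank $k$. Summing (4) over $z$ gives (1), with $m_u$ and $\alpha_u$ multiplied by factors that are free of $w$ and of $m$. By part (a) and Fubini's theorem, for almost every $(m,\tilde m)$ every competitor in which $Z$ is valid has the same $\beta_0$.

Now consider a competitor in which $W$ is valid. The rows of $P_{00}$ and $P_{10}$ then lie in the span of the $k$ conditional laws of $W$ given $(U',Y=0)$. Both tables have rank $k$, so their row spaces coincide. Under the true law, this means that for each $u$ there is $\lambda\in\mathbb R^k$ with
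$$m_u(w)\{\alpha_u(w)-\lambda_u\}=\sum_{v\ne u}\lambda_vm_v(w)\quad\text{for all }w.$$
If some $\lambda_v$ with $v\ne u$ is nonzero, these are $N>k$ nontrivial linear conditions on separate vectors $m(w)$. Lemma S1(a) excludes this for almost every $m$. Hence $\alpha_u(w)=\lambda_u$ for all $w$.

Such a competitor can therefore exist only if $W$ is also valid under the true law. In that case, apply part (a) with $(A,Z)$ and $(Y,W)$ exchanged. The role of $\gamma$ is played by the distinct treatment odds $\lambda_u\tilde\alpha_u(z)$, and the role of $m$ by $\tilde m$. The error matrices of $W$ have rank $k$ for almost every $m$. So the competitor again has the same $\beta_0$. ∎

### S1.4 Proof of Theorem 3

We need a local, almost-everywhere form of Pexider's equation (Aczél, 1966), and include a proof. Let $\Omega_c\subset\mathbb R^d$ be the image of $\Omega$ under the linear map giving $V_c$. It is open and connected.

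**Lemma S3.** *Let $f_c:\Omega_c\to\mathbb R$ be measurable. Suppose that*
$$f_{11}(v_1+v_2-v_0)+f_{00}(v_0)-f_{10}(v_1)-f_{01}(v_2)$$
*is constant for almost every $(v_0,v_1,v_2)\in\Omega$. Then the $f_c$ agree almost everywhere with affine functions that have a common slope.*

*Proof.* Work on an open box in $\Omega$. Fix $s\ne0$ and put $\chi_c=\exp(isf_c)$. For a constant $b$,
$$\chi_{11}(v_1+v_2-v_0)\chi_{00}(v_0)=b\,\chi_{10}(v_1)\chi_{01}(v_2)$$
almost everywhere.

Integrate in $v_2$ against a smooth, compactly supported function that is not orthogonal to $\chi_{01}$. This gives $H(v_1-v_0)\chi_{00}(v_0)=b'\chi_{10}(v_1)$, with $H$ smooth and $b'\ne0$. Fixing one variable at a time shows that $\chi_{10}$ and $\chi_{00}$ have smooth versions. By symmetry, so does $\chi_{01}$.

The smooth function $\chi_{10}(v_1)\chi_{01}(v_2)/\chi_{00}(v_0)$ depends only on $v_1+v_2-v_0$. Differentiating in directions that fix this sum shows that the three logarithmic gradients are equal, and hence constant. So for these three cells there is a common $\lambda_s$ such that $f_c(v)-\langle\lambda_s,v\rangle$ lies, almost everywhere, in one coset of $(2\pi/s)\mathbb Z$.

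Take $s=1$ and $s=\sqrt2$. The linear function $\langle\lambda_1-\lambda_{\sqrt2},v\rangle$ takes countably many values off a null set, so the two slopes agree. The two cosets share at most one point, so $f_c$ is affine on the box. The equation gives the same slope for $f_{11}$. Connectedness extends the conclusion to each $\Omega_c$. ∎

Take any latent law that satisfies the assumptions and yields the observed law. Let $\mu$ be its law of $U$.

*Step 1: $U\perp\!\!\!\perp W\mid V_c$ in cell $c$.* Work within the cell. For bounded $h_1$ and $h_2$, put
$$G=[h_1(W)-E\{h_1(W)\mid V_c\}]\,h_2(V_c).$$
Assumption 4(a) gives $E(G\mid Z)=0$. By Assumption 2, $E(G\mid Z)=E\{E(G\mid U)\mid Z\}$, so Assumption 3(b) gives $E(G\mid U)=0$. Since $h_2$ is arbitrary, $E\{h_1(W)\mid U,V_c\}=E\{h_1(W)\mid V_c\}$.

*Step 2: an exponential family.* By Step 1 and Assumption 3(a), the density of $U$ with respect to $\mu$, given $W=w$ and cell $c$, is a positive function $\varphi_c\{u,V_c(w)\}$. Let $b(w)$ be the observed log odds ratio of $(A,Y)$ given $W=w$. Bayes' rule, Model 1′ and Assumption 1 give, almost everywhere,
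$$\sum_c\varepsilon_c\log\varphi_c\{u,V_c(w)\}=\beta_0(u)-b(w). \tag{S5}$$

Choose $u_0$ for which (S5) holds for almost every $w$, and subtract the equation at $u_0$. By Assumption 4(b) and (c), Lemma S3 applies to $\log\{\varphi_c(u,\cdot)/\varphi_c(u_0,\cdot)\}$ for almost every $u$. Hence
$$\varphi_c(u,v)=\exp\{\langle\tau(u),v\rangle+b_c(u)-K_c(v)\},$$
with the same $\tau$ in all four cells. The functions $\tau$ and $b_c$ are measurable, since they can be read off from the values at $d+1$ suitable affinely independent points $v$.

Let $\nu_c$ be the image of $e^{b_c}\mu$ under $\tau$. Normalization shows that $e^{K_c}$ is the Laplace transform of $\nu_c$ almost everywhere on $\Omega_c$. By convexity, this transform is finite and continuous throughout $\Omega_c$.

The law of $W$ given $U=u$ in cell $(0,0)$ depends on $u$ only through $\tau(u)$. By Assumption 3(c), $\tau$ is one-to-one off a null set, so we may relabel $U$ as $\tau(U)$.

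*Step 3: uniqueness.* Substituting into (S5) and using Assumption 4(b) gives
$$b(w)-\sum_c\varepsilon_cK_c\{V_c(w)\}=\beta_0(u)-\sum_c\varepsilon_cb_c(u).$$
Both sides are therefore constant. For two latent laws with the same observed law, $\sum_c\varepsilon_c(K_c-K'_c)(V_c)$ is constant. By Lemma S3, the differences $K_c-K_c'$ are affine with a common slope. After one translation of $\tau'$, and a rescaling of each $\nu_c'$, we have $K_c'=K_c$.

For any measurable set $B$,
$$e^{K_c(v)}P(Z\in B\mid V_c=v,\text{cell }c)=\int e^{\langle\tau,v\rangle}P(Z\in B\mid\tau,\text{cell }c)\,\nu_c(d\tau).$$
The left side is the same under both laws. A measure is determined by its Laplace transform on an open set where the transform is finite. So the two laws have the same $\nu_c$ and the same conditional law of $Z$ given $\tau(U)$ in each cell.

Together with the observed law of $(A,Y,W)$ and Assumption 2, these determine the law of $\{\tau(U),A,Y,Z,W\}$. Finally, $\beta_0(U)$ is the log odds ratio given $\{\tau(U),W\}$ under that law. ∎

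### S1.5 Proof of Theorem 4

**Part (a).** Summing over the four cells gives
$$E(\psi_u\mid W)=e^{-\beta}d_{11,u}-\gamma_u^*d_{10,u}-\alpha_u^*d_{01,u}+\alpha_u^*\gamma_u^*d_{00,u}. \tag{S6}$$
At $\vartheta_0$, equation (1) gives $d_{ay,u}=e^{\beta_0ay}\omega_u\alpha_u^a\gamma_u^y$. Substitution gives the stated product.

**Part (b).** Let $\|\cdot\|_n$ be the empirical $L^2$ norm on the second half. By (iv) and Markov's inequality, $\|\hat\pi-\pi\|_n=o_p(n^{-1/4})$.

The function $Q$ is Lipschitz in $\pi$ uniformly over $\Theta$, and $Q(\vartheta_0,\pi)=0$. Comparing the criterion at $\tilde\vartheta$ and at $\vartheta_0$ gives $\|Q(\tilde\vartheta,\pi)\|_n=o_p(n^{-1/4})$. The uniform law of large numbers and (i) then show that $\tilde\vartheta$ is consistent.

Differentiating (S6) shows that $\partial Q/\partial\vartheta^{\mathrm T}=\operatorname{diag}(\omega)J$ at the truth. By (ii) and (iii), $E\{J^{\mathrm T}\operatorname{diag}(\omega)^2J\}$ is positive definite. A Taylor expansion gives $\tilde\vartheta-\vartheta_0=o_p(n^{-1/4})$.

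The estimators $\hat\alpha$ and $\hat\gamma$ are bounded Lipschitz functions of $(\tilde\vartheta,\hat\pi)$, and by (ii) these functions return $\alpha$ and $\gamma$ at $(\vartheta_0,\pi)$. So both estimators have error $o_p(n^{-1/4})$ in $\|\cdot\|_n$.

Condition on the first half and on the values of $W$ in the second half. This fixes $\hat\alpha$ and $\hat\gamma$. The quantity
$$\mathbb P_nC\{\psi(\vartheta_0,\hat\alpha,\hat\gamma)-\psi(\vartheta_0,\alpha,\gamma)\}$$
is then an average of independent terms. Its conditional mean is $o_p(n^{-1/2})$, by part (a) and the Cauchy–Schwarz inequality. Its conditional variance is $o_p(n^{-1})$.

The matrix inverted in step 4 converges to $\Gamma$, and $\psi$ has bounded second derivatives in $\vartheta$. The output of step 4 therefore equals
$$\vartheta_0-\Gamma^{-1}\mathbb P_nC\psi(\vartheta_0,\alpha,\gamma)+o_p(n^{-1/2}).$$
Averaging over the two halves and applying the central limit theorem completes the proof. ∎

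*Conditions (i) and (iii) in the setting of Theorem 1(a).* The proof of Theorem 1(a) used only invertibility of the $T_c$, their column sums and (S1). It did not use positivity of the competing law. Hence it gives (i) for the sets $\Theta$ described after Theorem 4.

For (iii), suppose a nonzero vector is annihilated by every $J(w)$. Move the $r_c$ and $\beta$ in that direction while keeping $D_c=r_cP_c$. This preserves (1) to first order and leaves the observed law fixed. So the analytic map from the parameters of $\mathcal M_g$ to the observed law has a derivative that is not injective.

If this happened on a set of positive measure, it would happen everywhere. The constant rank theorem would then give an open set of laws, each lying on a curve of observationally equivalent laws. This contradicts Theorem 1(a). Hence $E(J^{\mathrm T}J)$ is nonsingular at almost every law.
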